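# Dimension-Free and Minimax Optimal Subsampling for Elastic-Net Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subsampling replaces a large regression problem by a weighted problem on $C$ observations. For a smoothed Elastic-net in fixed dimension, Yu, Dou, Chen and Yan (2023) proved that independent draws approximate the full-data estimator at rate $C^{-1/2}$. We construct a dependent subsample whose error is of order $\sqrt s/C$, where $s$ is the number of nonzero full-data coefficients. The bound holds for both the exact and the smoothed Elastic-net, on every data set, for every realization of the subsample, and for all tuning parameters at once. It involves second moments and a restricted eigenvalue, with no additional factor depending on the dimension. We also determine the high-dimensional minimax error among all weighted subsamples, up to universal constants, under an $\ell_q$ normalization of the rows for every $2\le q\le\infty$. In particular, the rate $\sqrt s/C$ cannot be improved, even if the weights and penalties are chosen with knowledge of the full-data solution.

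## 1. Introduction

When a data set is too large to store or refit repeatedly, one can keep a small weighted subset of its observations. The central question is how close an estimator computed from $C$ observations can be to the full-data estimator.

Most answers concern independent draws. Drineas et al. (2011) used leverage scores for least squares, and Wang, Zhu and Ma (2018) introduced A-optimal probabilities for logistic regression. Wang, Wang and Hu (2026) reduce the asymptotic variance further by stratification. Wang, Wang, Zhang and Zhang (2026) treat sparse models and leave non-asymptotic, high-dimensional theory open. For convex-constrained regression with hidden responses, Gajjar et al. (2026) obtain excess loss of order $1/C$, up to logarithms, which corresponds to error $C^{-1/2}$. Random projections of sparse regression problems also give square-root rates (Pilanci and Wainwright, 2015; Yang et al., 2015). At the other extreme, Carathéodory's theorem preserves the Elastic-net exactly, for all tuning parameters, with $O(p^2)$ observations in dimension $p$ (Maalouf, Jubran and Feldman, 2019). It says nothing about smaller subsamples.

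Our starting point is Yu et al. (2023). They smooth the $L_1$ penalty of the Elastic-net (Zou and Hastie, 2005) and prove $C^{-1/2}$ consistency and asymptotic normality, in fixed dimension and under fourth-moment conditions. We show that the $L_1$ penalty permits a faster rate in any dimension. A slightly larger penalty absorbs any gradient error that is small in every coordinate, and a dependent subsample can make every coordinate of that error $O(1/C)$. Our contributions are as follows.

1. *A dimension-free rate $1/C$.* We give a sequential sampler with unbiased integer weights and a deterministic error bound. One subsample, selected without a pilot, approximates the whole family of Elastic-net solutions with error of order $\sqrt s/C$.
2. *Minimax optimality.* We prove matching upper and lower bounds over all weighted subsamples and all retunings of the penalty. We also locate, up to constant factors in $p$ and in the penalty, the threshold beyond which a subsample reproduces the full-data estimator exactly.
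3. *A two-step algorithm.* With a pilot estimate, the leading constant of the bound depends on the full-data residuals in the same way as the minimax error.

Several ingredients are known. The use of discrepancy theory to improve on independent sampling appears in Karnin and Liberty (2019) and Reis and Rothvoss (2022). The existence of sparse weights with coordinatewise error $O(1/C)$ follows from partial coloring, or from the now proved Komlós conjecture (see Karingula and Lovett, 2026). Our sampler takes its stationary density and Fisher-information estimate from Smirnov and Vershynin (2026); stationary balancing walks were used earlier by Liu, Sah and Sawhney (2022). In place of a Metropolis step we use a cyclic shift, which combines slice sampling (Neal, 2003) with systematic sampling (Madow, 1949) and selects the subsample in one sweep. Enlarging the $L_1$ penalty to absorb sketching error follows Yang et al. (2015). Our choice of the enlargement is related to Rosenbaum and Tsybakov (2010), and the cone argument is that of Bickel, Ritov and Tsybakov (2009).

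In §2 we fix notation. In §3 we present the algorithm and its error bounds. Optimality is treated in §4 and the two-step algorithm in §5, and §6 discusses limitations. All proofs are in the Supplementary Materials below.

## 2. Problem Setup

Let $(x_n,y_n)\in\mathbb R^p\times\mathbb R$, $n=1,\dots,N$, be arbitrary, with design matrix $\mathbf X$ and response vector $\mathbf Y$. No statistical model is assumed, and $\|\cdot\|$ is the Euclidean norm.

**Exact and smoothed criteria.** For $0<\alpha<\infty$ put $|b|_\alpha=\alpha^{-1}\{\log(1+e^{-\alpha b})+\log(1+e^{\alpha b})\}$, a convex function with derivative $\tanh(\alpha b/2)$. For $\alpha=\infty$ put $|b|_\alpha=|b|$. Given $\mu>0$, $\nu\ge0$, weights $w\in[0,\infty)^N$ and $h\ge0$, define

$$
\widetilde\beta(w,h)=\arg\min_\beta\Big\{\frac1{2N}\sum_{n=1}^Nw_n(y_n-x_n^\top\beta)^2+\frac\mu2\|\beta\|^2+\nu\sum_{j=1}^p|\beta_j|_\alpha+h\|\beta\|_1\Big\}.\tag{2.1}
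$$

The *size* of $w$ is its number of nonzero entries. The full-data estimator is $\widehat\beta=\widetilde\beta(\mathbf 1,0)$, with residuals $r_n=y_n-x_n^\top\widehat\beta$. The criterion of Yu et al. corresponds to $\mu=\lambda(1-\eta)/N$, $\nu=\lambda\eta/N$ and $\alpha<\infty$. The exact Elastic-net is $\alpha=\infty$, in which case $h$ simply replaces $\nu$ by $\nu+h$.

Let $S$ be the support of $\widehat\beta$, let $s=|S|$, and put

$$
H=\frac{\mathbf X^\top\mathbf X}N+\mu I,\qquad L=\frac1N\sum_n\|x_n\|^2,\qquad A(\beta)=\frac1N\sum_n|y_n-x_n^\top\beta|\,\|x_n\|.
$$

The restricted eigenvalue is

$$
\kappa=\min\{v^\top Hv:\ \|v\|=1,\ \|v_{S^c}\|_1\le3\|v_S\|_1\},
$$

with $\kappa=\lambda_{\min}(H)$ if $s=0$. We always have $\kappa\ge\lambda_{\min}(H)\ge\mu>0$.

**Independent draws.** Let $\mathbf M$ be the Hessian of the smoothed full-data criterion at $\widehat\beta$, and let $g=N^{-1}\sum_nr_nx_n$. For sampling probabilities $\rho_n$, the first-order condition reduces the asymptotic mean squared error in Theorem 3 of Yu et al. to

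$$
\frac1C\Big\{\frac1{N^2}\sum_n\frac{r_n^2\|\mathbf M^{-1}x_n\|^2}{\rho_n}-\|\mathbf M^{-1}g\|^2\Big\}.\tag{2.2}
$$

By Cauchy–Schwarz, their pseudo-optimal choice $\rho_n\propto|r_n|\|\mathbf M^{-1}x_n\|$ minimizes (2.2) exactly. Outside degenerate cases the minimum is a positive multiple of $1/C$. A better rate therefore needs more than a new choice of probabilities.

## 3. Main Results: Balanced Subsampling Algorithm and Its Finite-Sample Properties

Let $f(z)=\prod_{j=1}^d2\cos^2(\pi z_j)$ on $(-\frac12,\frac12)^d$, and $f(z)=0$ elsewhere. This is a continuously differentiable probability density on $\mathbb R^d$.

> **Algorithm 1: Balanced Selection**
>
> **Input:** vectors $b_1,\dots,b_N\in\mathbb R^d$.
>
> Draw $Z_0\sim f$. For $n=1,\dots,N$:
>
> 1. Draw $V_n$ uniformly from $(0,f(Z_{n-1}))$.
> 2. If $f(Z_{n-1}-b_n)>V_n$, set $w_n=0$. Otherwise let $w_n$ be the smallest integer $i\ge1$ with $f(Z_{n-1}+ib_n)\le V_n$.
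> 3. Set $Z_n=Z_{n-1}+(w_n-1)b_n$.

**Theorem 1.** *Every realization of Algorithm 1 satisfies*

$$\Big\|\sum_n(w_n-1)b_n\Big\|_\infty<1.$$

*Moreover, $P(w_n>0)\le\pi\|b_n\|$, and $\mathbb Ew_n=1$ whenever $b_n\ne0$. In real arithmetic, the expected running time is linear in $N$ plus the number of nonzero input entries.*

We apply this to the gradient and the Gram matrix together, with the convention $0/0=0$.

> **Algorithm 2: Balanced Elastic-Net Regression**
>
> **Input:** a size $C$ and a center $\beta^0$. Put $\varepsilon=2\pi/C$.
>
> **Subsampling:** obtain $w$ from Algorithm 1 with
> $$b_n=\frac1{\varepsilon N}\Big(\frac{(y_n-x_n^\top\beta^0)x_n}{A(\beta^0)},\ \frac{\operatorname{vec}(x_nx_n^\top)}L\Big).$$
>
> **Estimation:** put $t(\beta)=\varepsilon\{A(\beta^0)+L\|\beta-\beta^0\|_1\}$. Call $h\ge0$ *admissible* if $h\ge2t(\widetilde\beta(w,h))$. Return $\widetilde\beta=\widetilde\beta(w,h)$ for the smallest admissible $h$.

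The smallest admissible value exists because $\widetilde\beta(w,h)$ is continuous in $h$ and vanishes for large $h$. Finding it requires no knowledge of $s$, $\kappa$ or $\widehat\beta$. When $A(\beta^0)>0$, one may instead start at $h=2\varepsilon A(\beta^0)$ and double $h$ until it is admissible. This at most doubles the error bound for each run.

Since $\sum_n\|b_n\|\le2/\varepsilon$, Theorem 1 shows that the expected size is at most $C$. It also gives

$$
\Big\|\frac1N\sum_n(w_n-1)(y_n-x_n^\top\beta^0)x_n\Big\|_\infty\le\varepsilon A(\beta^0),\qquad
\max_{i,j}\Big|\frac1N\sum_n(w_n-1)x_{ni}x_{nj}\Big|\le\varepsilon L.\tag{3.1}
$$

**Theorem 2.** *Run Algorithm 2 with $\beta^0=0$ and any $C\ge1$, and put $B=A(0)+L\|\widehat\beta\|_1$. For every data set and every realization of the subsample, simultaneously for all $\mu>0$, $\nu\ge0$ and $\alpha\in(0,\infty]$,*

$$
\|\widetilde\beta-\widehat\beta\|\le\frac{12\pi B\sqrt s}{\kappa\,C},\qquad
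\|\widetilde\beta-\widehat\beta\|_1\le\frac{48\pi Bs}{\kappa\,C}.\tag{3.2}
$$

*In addition, $(\widetilde\beta-\widehat\beta)^\top H(\widetilde\beta-\widehat\beta)\le12\pi B\|\widehat\beta\|_1/C$.*

These bounds hold for every realization, so the selection may be repeated until its size is at most $2C$. By Markov's inequality this takes at most two attempts on average.

**Corollary 1.** *Along any sequence of random data sets for which $L$, $\|\mathbf Y\|^2/N$, $s$ and $1/\kappa$ are $O_P(1)$, we have $\|\widetilde\beta-\widehat\beta\|=O_P(C^{-1})$, however fast $p$ grows.*

In the fixed-dimensional linear model of Yu et al., we have $s\le p$, and their Assumption 1 bounds $L$ and $\|\mathbf Y\|^2/N$. Provided $H$ is asymptotically nonsingular, Corollary 1 replaces the rate $C^{-1/2}$ of their Theorems 2 and 5 by $C^{-1}$ and removes the fourth-moment conditions. The same bound covers the exact Elastic-net, where $s$ can be much smaller than $p$.

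## 4. Optimal Subsampling Design

We now optimize over all subsamples. In this section the full-data estimator is the exact Elastic-net, and $C$ is an integer. For $2\le q\le\infty$ let

$$
A_q=\frac1N\sum_n|r_n|\,\|x_n\|_q .
$$

The case $q=2$ is the normalization of §3. The case $q=\infty$ suits dense designs with bounded entries.

A *subsample fit of size $C$* is any minimizer (2.1) with weights of size at most $C$, with $h=0$, and with arbitrary new tuning parameters $\mu'>0$, $\nu'\ge0$, $\alpha'\in(0,\infty]$. The weights need not be unbiased, and all these choices may depend on the entire data set. For given $p,\mu,\nu,C,s$ and $A>0$, define

$$
\mathcal R_q=\sup_{\text{data}}\ \inf_{\text{subsample fits }\widetilde\beta}\ \|\widetilde\beta-\widehat\beta\|.
$$

The supremum is over data sets with $p$ covariates and any $N$ for which $A_q\le A$ and $\widehat\beta$ has at most $s$ nonzero entries. For $p\ge C$ write

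$$k=\min\{q,\ 2+\log(p/C),\ C\}.$$

The symbol $\asymp$ denotes equality up to universal constants.

**Theorem 3 (Minimax error).** *Let $2\le q\le\infty$, $C\ge128$, $p\ge512C$ and $0\le\nu\le AC^{-1/q}/96$. For $1\le s\le C$,*

$$
\mathcal R_q\asymp\frac A\mu\cdot\frac{\sqrt{sk}}{C^{1/2+1/q}}.\tag{4.1}
$$

*For $q=2$ and every $s\ge1$,*

$$
\mathcal R_2\asymp\frac A\mu\cdot\frac{\sqrt{\min(s,C)}}C.\tag{4.2}
$$

*The upper bounds hold for all $\nu\ge0$ and $p\ge C$.*

By (4.2), the rate $C^{-1/2}$ is optimal only when the solution has at least of order $C$ nonzero coefficients. When $\mu\ge sA^2/C$ and $s\le C$, the data sets in our lower bound for $q=2$ have $B\le3A$. On these data sets, no subsample fit improves on the first bound in (3.2) by more than a universal constant.

The restrictions on $p$ and $\nu$ in the lower bound are necessary up to constants.

**Theorem 4 (Exact reproduction).** *There is a universal constant $K$ with the following property. Suppose that $p\le C$, or that $C\ge128$ and $\nu\ge KA_qC^{-1/q}$ for some $q\in[2,\infty]$. Then some $w\ge0$ of size at most $C$ satisfies $\widetilde\beta(w,0)=\widehat\beta$.*

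For example, $O(1+A_2^2/\nu^2)$ observations suffice to reproduce $\widehat\beta$ in any dimension.

## 5. Implementation

The minimax error involves the residuals through $A_2=A(\widehat\beta)$, which can be much smaller than $B$. A pilot estimate recovers this dependence.

> **Algorithm 3: Two-Step Balanced Subsampling**
>
> **Step 1:** run Algorithm 2 with size $C_0$ and center $0$ to obtain $\widetilde\beta_0$.
>
> **Step 2:** run Algorithm 2 with size $C$ and center $\widetilde\beta_0$ to obtain $\breve\beta$.

**Theorem 5.** *If $C\ge128\pi sL/\kappa$, then every realization of Algorithm 3 satisfies*

$$
\|\breve\beta-\widehat\beta\|\le\frac{8\pi\sqrt s}{\kappa\,C}\Big\{A(\widehat\beta)+\frac{96\pi sLB}{\kappa\,C_0}\Big\}.
$$

Since $\kappa\ge\mu$, this attains the order (4.2) for $s\le C$ once $C_0$ is large enough that the first term in braces dominates.

**Computing cost.** If each row has at most $m$ nonzero entries, the selection in Algorithm 2 takes expected time $O(Nm^2)$. A preliminary draw reduces this cost. Put $a_n=\varepsilon b_n$ and $W=\sum_n\|a_n\|\le2$. Draw

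$$M=\big\lceil C^2\{1+\sqrt{2\log(1/\delta)}\}^2\big\rceil$$

independent indices $n_i$ with probabilities $\|a_n\|/W$, and give draw $i$ the weight $u_i=W/(M\|a_{n_i}\|)$. Run Algorithm 1 on the vectors $u_ib_{n_i}$, multiply its weights by $u_i$, and merge repeated indices.

**Corollary 2.** *This selection has expected size at most $C$ and expected cost $O(N+\operatorname{nnz}(\mathbf X)+Mm^2)$, where $\operatorname{nnz}$ counts nonzero entries. With failure probability at most $\delta$ per selection, Theorems 2 and 5 hold with $\pi$ replaced by $\pi+1$, provided the estimation step uses $\varepsilon=2(\pi+1)/C$.*

## 6. Discussions

Our optimality statements concern weighted subsamples. Summaries made of synthetic rows (Liberty, 2013) and iterations using full-data gradients (Pilanci and Wainwright, 2016) lie outside this class, and we claim no running-time advantage over them.

The bounds of §3 have no explicit dependence on $p$, but $L$ itself grows with $p$ for dense standardized designs. Theorem 3 with larger $q$ gives the optimal error in that case. Its upper bound uses the full-data residuals and partial coloring, and we do not have a linear-time sampler attaining it for $q>2$.

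Finally, we prove deterministic error bounds and do not derive a limit law for $C(\widetilde\beta-\widehat\beta)$. The constants have not been optimized, and numerical performance remains to be studied.

## Supplementary Materials

### S1. Proof of Theorem 1

If $b_n=0$, then $w_n=0$ and the state does not move. Fix $b=b_n\ne0$, and let $\Omega=\{(z,v):0<v<f(z)\}$.

For $(z,v)\in\Omega$, the integers $i$ with $(z+ib,v)\in\Omega$ form a finite set containing $0$. Take the maximal block of consecutive such integers containing $0$, and call the corresponding points the *run* of $(z,v)$. The runs partition $\Omega$.

The update $(z,v)\mapsto(z+(w_n-1)b,v)$ sends the first point of each run to its last point, and every other point to its predecessor. It is therefore a bijection of $\Omega$. It is a translation on each of the countably many measurable sets $\{w_n=i\}$, so it preserves Lebesgue measure.

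If $Z_{n-1}\sim f$, then $(Z_{n-1},V_n)$ is uniform on $\Omega$, and hence so is $(Z_n,V_n)$. By induction, every $Z_n$ has density $f$ and lies in the open cube. The first assertion follows from $\sum_n(w_n-1)b_n=Z_N-Z_0$. Also $\mathbb E(w_n-1)b=\mathbb EZ_n-\mathbb EZ_{n-1}=0$, so $\mathbb Ew_n=1$.

Next,

$$
P(w_n>0)=\int\{f(z)-f(z-b)\}_+\,dz=\frac12\int|f(z)-f(z-b)|\,dz\le\frac12\int|b^\top\nabla f(z)|\,dz.
$$

The last expression equals $\pi\,\mathbb E|\sum_jb^{(j)}\tan(\pi Z^{(j)})|$, where $Z\sim f$ and superscripts denote coordinates. The tangents are independent and centered, with variance $\int_{-1/2}^{1/2}2\sin^2(\pi z)\,dz=1$. Cauchy–Schwarz gives the bound $\pi\|b\|$.

Step $n$ evaluates at most $w_n+1$ ratios $f(Z_{n-1}+ib)/f(Z_{n-1})$, each involving only the nonzero coordinates of $b$. The independent coordinates of $Z_0$ can be generated when first needed. Since $\mathbb Ew_n=1$, the running-time bound follows. ∎

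### S2. Proofs of Theorem 2 and Corollary 1

Write

$$
H_w=\frac1N\sum_nw_nx_nx_n^\top+\mu I,\qquad \xi(\beta)=\frac1N\sum_n(w_n-1)(y_n-x_n^\top\beta)x_n.
$$

Since $\xi(\beta)=\xi(\beta^0)-(H_w-H)(\beta-\beta^0)$, (3.1) implies $\|\xi(\beta)\|_\infty\le t(\beta)$ for every $\beta$.

**Lemma 1.** *For any $w\ge0$ and $h\ge0$, let $\widetilde\beta=\widetilde\beta(w,h)$ and $\Delta=\widetilde\beta-\widehat\beta$. Then*

$$
\Delta^\top H_w\Delta\le\xi(\widehat\beta)^\top\Delta+h(\|\widehat\beta\|_1-\|\widetilde\beta\|_1),\tag{S.1}
$$

$$
\Delta^\top H\Delta\le\xi(\widetilde\beta)^\top\Delta+h(\|\widehat\beta\|_1-\|\widetilde\beta\|_1),\tag{S.2}
$$

$$
\|\widehat\beta\|_1-\|\widetilde\beta\|_1\le\|\Delta_S\|_1-\|\Delta_{S^c}\|_1.\tag{S.3}
$$

*Proof.* Subtracting the two optimality conditions gives

$$
H_w\Delta+\nu(\widetilde z-\widehat z)+hu=\xi(\widehat\beta).
$$

Here $\widetilde z$ and $\widehat z$ are subgradients of $\sum_j|\beta_j|_\alpha$ at $\widetilde\beta$ and $\widehat\beta$, and $u$ is a subgradient of $\|\cdot\|_1$ at $\widetilde\beta$. Convexity gives $(\widetilde z-\widehat z)^\top\Delta\ge0$ and $u^\top\Delta\ge\|\widetilde\beta\|_1-\|\widehat\beta\|_1$. Taking the inner product with $\Delta$ proves (S.1). The identity $\xi(\widetilde\beta)=\xi(\widehat\beta)-(H_w-H)\Delta$ gives (S.2), and (S.3) is the triangle inequality. ∎

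**Lemma 2.** *If (3.1) holds and $h$ is admissible, then*

$$
\|\Delta\|\le\frac{3h\sqrt s}{2\kappa},\qquad\|\Delta\|_1\le\frac{6hs}\kappa,\qquad\Delta^\top H\Delta\le\frac{3h}2\|\widehat\beta\|_1.
$$

*Proof.* Admissibility gives $\|\xi(\widetilde\beta)\|_\infty\le h/2$. By (S.2) and (S.3),

$$
\Delta^\top H\Delta\le\tfrac h2(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).
$$

If $h=0$ or $s=0$, this forces $\Delta=0$. Otherwise $\Delta$ lies in the cone defining $\kappa$. Hence $\kappa\|\Delta\|^2\le\frac32h\sqrt s\|\Delta\|$ and $\|\Delta\|_1\le4\sqrt s\|\Delta\|$, which give the first two bounds. For the third, use $\|\Delta\|_1\le\|\widetilde\beta\|_1+\|\widehat\beta\|_1$ in (S.2). ∎

*Proof of Theorem 2.* With $\beta^0=0$, the weights do not depend on $(\mu,\nu,\alpha)$, and $t(\widehat\beta)=\varepsilon B$. We claim that every $h\ge4\varepsilon B$ is admissible. If $h=0$, then $B=0$ and (S.1) gives $\Delta=0$, so the claim holds. If $h>0$, then (S.1) gives

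$$
0\le\tfrac h4(\|\widetilde\beta\|_1+\|\widehat\beta\|_1)+h(\|\widehat\beta\|_1-\|\widetilde\beta\|_1).
$$

Thus $\|\widetilde\beta\|_1\le\frac53\|\widehat\beta\|_1$, and $2t(\widetilde\beta)\le\frac{10}3\varepsilon B\le h$. The selected $h$ is therefore at most $8\pi B/C$, and Lemma 2 completes the proof. ∎

*Proof of Corollary 1.* Put $Q=\|\mathbf Y\|^2/N$. Since $\widehat z^\top\widehat\beta\ge0$, the optimality condition gives

$$
\widehat\beta^\top H\widehat\beta\le\mathbf Y^\top\mathbf X\widehat\beta/N\le(Q\,\widehat\beta^\top H\widehat\beta)^{1/2}.
$$

As $\widehat\beta$ is supported on $S$, it follows that $\kappa\|\widehat\beta\|^2\le Q$. Hence $B\le\sqrt{LQ}+L\sqrt{sQ/\kappa}=O_P(1)$, and (3.2) applies. ∎

### S3. Upper bounds in Theorem 3, and proof of Theorem 4

We use the partial coloring theorem of Lovett and Meka (2015). The following form results from starting at the origin and letting their approximation parameter tend to zero, using compactness.

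> If $v_j\in\mathbb R^{m'}$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m'/16$, then some $z\in[-1,1]^{m'}$ has at least $m'/2$ coordinates in $\{-1,1\}$ and satisfies $|v_j^\top z|\le c_j\|v_j\|$ for every $j$.

The next lemma adapts the argument of Reis and Rothvoss (2022, Section 4) to unequal weights and exact constraints.

**Lemma 3.** *Let $p\ge C\ge128$, let $a_n\in\mathbb R^p$ satisfy $\sum_n\|a_n\|_q\le A$, and let $T$ be a set of at most $C/128$ coordinates. There is $w\ge0$ of size at most $C$ such that $\xi=\sum_n(w_n-1)a_n$ vanishes on $T$ and*

$$\|\xi\|_\infty\le K_0A\sqrt k\,C^{-1/2-1/q},$$

*where $K_0$ is universal.*

*Proof. Case 1: $k=q$.* Start with $w=\mathbf 1$. We reduce the size repeatedly while preserving $\sum_nw_n\|a_n\|_q$ and the $T$-coordinates of $\sum_nw_na_n$.

Suppose the current size is $m>C$. Let $I$ consist of the $m'=\lceil m/2\rceil$ indices in the support with the smallest values of $w_n\|a_n\|_q$. Each of these values is at most $2A/m$. For $v_j=(w_na_{nj})_{n\in I}$, Hölder's inequality gives

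$$
\sum_j\|v_j\|^q\le m^{q/2-1}\sum_{n\in I}\|w_na_n\|_q^q\le(2A)^qm^{-q/2}.
$$

Put $D_m=2A\sqrt{200q}\,m^{-1/2-1/q}$. For $j\notin T$ with $v_j\ne0$, take $c_j=D_m/\|v_j\|$. The inequality $e^{-c^2/16}\le(8q/e)^{q/2}c^{-q}$ shows that, over these indices,

$$
\sum_je^{-c_j^2/16}\le(25e)^{-q/2}m\le m/64.
$$

Assign threshold zero to $v_j$ for $j\in T$ and to the additional vector $(w_n\|a_n\|_q)_{n\in I}$. These contribute at most $|T|+1\le m/64$. The total is at most $m/32\le m'/16$, so the partial coloring theorem supplies a vector $z$.

After replacing $z$ by $-z$ if necessary, at least $m/8$ of its coordinates equal $-1$. Replace $w_n$ by $w_n(1+z_n)$ for $n\in I$. The size falls to at most $7m/8$, the required quantities are preserved, and each coordinate of $\sum_nw_na_n$ changes by at most $D_m$. Summing over all rounds gives

$$\|\xi\|_\infty\le D_C/(1-\sqrt{7/8})\le16D_C.$$

This argument is valid for every finite exponent $q\ge2$.

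*Case 2: $k=2+\log(p/C)<q$.* Apply the preceding argument with exponent $k$, using $\|a_n\|_k\le p^{1/k-1/q}\|a_n\|_q$. The resulting bound has the required form, with an extra factor $(p/C)^{1/k-1/q}\le e$.

*Case 3: $k=C\le q$.* Apply the conic Carathéodory theorem to the vectors $(a_{n,T},\|a_n\|_q)$. It gives weights of size at most $|T|+1$ preserving their sum. Then $\xi_T=0$ and $\|\xi\|_\infty\le2A\le4AC^{-1/q}$, because $C^{1/C}\le2$. ∎

*Upper bounds in Theorem 3.* Apply Lemma 3 with $a_n=r_nx_n/N$ and $T=\varnothing$, so that $\xi=\xi(\widehat\beta)$. Choose $h=\|\xi\|_\infty$. Then $\widetilde\beta(w,h)$ is a subsample fit with $\nu'=\nu+h$. By (S.1) and (S.3), $\mu\|\Delta\|^2\le2h\|\Delta_S\|_1$. Hence $\|\Delta\|\le2h\sqrt s/\mu$, which is the upper bound in (4.1).

For $q=2$ and $s>C$, take $C$ independent draws with probabilities proportional to $\|a_n\|$ and inverse-probability weights. Then $\mathbb E\|\xi\|^2\le A^2/C$, so some realization has $\|\xi\|\le A/\sqrt C$. With $h=0$, (S.1) gives $\|\Delta\|\le A/(\mu\sqrt C)$. ∎

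*Proof of Theorem 4.* Again put $a_n=r_nx_n/N$ and $g=\sum_na_n$. If $p\le C$, the conic Carathéodory theorem gives weights of size at most $C$ with $\xi(\widehat\beta)=0$. If $A_q=0$, the weights $w=0$ do the same. In both cases (S.1) gives $\Delta=0$.

Otherwise take $K=\max(23,2K_0)$ and $T=\{j:|g_j|>\nu/2\}$. Since $\|g\|_q\le A_q$, for finite $q$ we have $|T|\le(2/K)^qC\le C/128$. For $q=\infty$, the set $T$ is empty. Lemma 3 and $k\le C$ give weights with $\xi_T=0$ and $\|\xi\|_\infty\le\nu/2$.

The optimality conditions for $\widehat\beta$ are unchanged on $T$. For $j\notin T$ we have $\widehat\beta_j=0$, since a nonzero coefficient would give $|g_j|>\nu$. We also have $|g_j+\xi_j|\le\nu$. Thus $\widehat\beta$ satisfies all optimality conditions of the weighted problem. ∎

### S4. Lower bounds in Theorem 3

Since $\mathcal R_q$ is nondecreasing in $s$, it suffices to treat $s\le C$. We construct data on which any subsample fit that gives positive coefficients to the active columns must give comparable coefficients to many inactive ones. Put

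$$
\ell=\Big\lfloor\min\Big\{q,\ \log_2\frac p{256C},\ C\Big\}\Big\rfloor,\qquad n_0=\lceil2C/\ell\rceil,\qquad N=\ell n_0,\qquad m=128C.
$$

Then $\ell\ge\max(1,k/18)$, $2C\le N\le3C$ and $m\ge64n_0$.

*Step 1: sign vectors.* There exist $\sigma_1,\dots,\sigma_m\in\{-1,1\}^{n_0}$ such that

$$
\frac1m\sum_{i=1}^m|\sigma_i^\top v|\ge\frac{\|v\|}4\qquad\text{for all }v\in\mathbb R^{n_0}.\tag{S.4}
$$

This is a standard embedding of Kashin type. To verify it, take independent uniform sign vectors. For unit $v$, we have $\mathbb E(\sigma_1^\top v)^2=1$ and $\mathbb E(\sigma_1^\top v)^4\le3$, so Hölder's inequality gives $\mathbb E|\sigma_1^\top v|\ge1/\sqrt3$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$
\mathbb E\sup_{\|v\|=1}\Big\{\mathbb E|\sigma_1^\top v|-\frac1m\sum_i|\sigma_i^\top v|\Big\}\le\frac2m\,\mathbb E\Big\|\sum_i\sigma_i\Big\|\le2\sqrt{n_0/m}\le\frac14.
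$$

Since $1/\sqrt3-1/4>1/4$, some realization satisfies (S.4).

*Step 2: the data.* Let $\gamma=AC^{-1/q}/96$ and $\tau=\gamma/(4\sqrt{n_0})$. For $i\le m$ and $\omega\in\{-1,1\}^\ell$, put

$$\sigma_{i,\omega}=(\omega_1\sigma_i,\dots,\omega_\ell\sigma_i)\in\{-1,1\}^N,$$

and let $\bar\sigma_{i,\omega}$ be the mean of its entries. The design consists of:

- $s$ active columns, each equal to $(\nu+\tau)\mathbf 1$;
- the $m2^\ell$ columns $X_{i,\omega}=\nu\mathbf 1+\gamma(\sigma_{i,\omega}-\bar\sigma_{i,\omega}\mathbf 1)$;
- zero columns to bring the total to $p$.

This is possible because $s+m2^\ell\le256C2^\ell\le p$.

Let $\widehat\beta$ equal $\beta_*=\tau/\mu$ on the active columns and zero elsewhere, and set $\mathbf Y=\mathbf X\widehat\beta+\mathbf 1$. All residuals are $1$. The three types of columns have means $\nu+\mu\beta_*$, $\nu$ and $0$, respectively, so $\widehat\beta$ is the full-data Elastic-net solution. Every entry of $\mathbf X$ has absolute value at most $3\gamma$. Since $\ell\le q$ and $q\ge2$,

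$$
\|x_n\|_q\le(256C2^\ell)^{1/q}\,3\gamma\le96C^{1/q}\gamma=A.
$$

Thus $A_q\le A$.

*Step 3: an arbitrary subsample fit.* Let $\widetilde\beta$ be a subsample fit of size $C$. Put $\theta_n=w_n(y_n-x_n^\top\widetilde\beta)/N$ and $\Theta=\sum_n\theta_n$. The vector $\theta$ has at most $C$ nonzero entries.

The optimality conditions say that $\widetilde\beta_j=\phi(X_j^\top\theta)$ for each column $X_j$. When $\alpha'=\infty$, we have $\phi(u)=\operatorname{sign}(u)(|u|-\nu')_+/\mu'$. Otherwise $\phi$ is the inverse of $b\mapsto\mu'b+\nu'\tanh(\alpha'b/2)$. In both cases $\phi$ is odd, nondecreasing, and convex on $[0,\infty)$. Hence $\psi=\max(\phi,0)^2$ is convex and nondecreasing on $\mathbb R$.

All active coordinates of $\widetilde\beta$ equal $\beta_\sharp=\phi((\nu+\tau)\Theta)$. If $\Theta\le0$, then $\beta_\sharp\le0$ and $\|\widetilde\beta-\widehat\beta\|^2\ge s\beta_*^2$.

Suppose $\Theta>0$, and put $v=\theta-(\Theta/N)\mathbf 1$. Its entries sum to zero and at least $N/2$ of them equal $-\Theta/N$, so $\|v\|_1\ge\Theta$. Split $v$ into blocks $v^{(1)},\dots,v^{(\ell)}$ of length $n_0$. For each $i$, choose $\omega(i)$ so that

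$$\sigma_{i,\omega(i)}^\top v=\sum_{l=1}^\ell|\sigma_i^\top v^{(l)}|.$$

Since $X_{i,\omega}^\top\theta=\nu\Theta+\gamma\sigma_{i,\omega}^\top v$, (S.4) gives

$$
\frac1m\sum_iX_{i,\omega(i)}^\top\theta\ \ge\ \nu\Theta+\frac\gamma4\sum_l\|v^{(l)}\|\ \ge\ \nu\Theta+\frac{\gamma\|v\|_1}{4\sqrt{n_0}}\ \ge\ (\nu+\tau)\Theta.
$$

By Jensen's inequality for $\psi$, the squared coefficients of these $m$ inactive columns sum to at least $m\beta_\sharp^2$. As $m\ge s$,

$$
\|\widetilde\beta-\widehat\beta\|^2\ge s(\beta_*-\beta_\sharp)^2+s\beta_\sharp^2\ge s\beta_*^2/2.
$$

Finally, $n_0\le3C/\ell$ gives

$$
\beta_*\ge\frac{A\sqrt\ell}{384\sqrt3\,\mu\,C^{1/2+1/q}}.
$$

Together with $\ell\ge k/18$, this proves the lower bounds. ∎

For the remark after Theorem 3, take $q=2$. Then $L\le A^2$, and $n_0\ge C$ gives $\tau\le A/C$. If $\mu\ge sA^2/C$, it follows that $L\|\widehat\beta\|_1\le A$ and $B\le A_2+2L\|\widehat\beta\|_1\le3A$.

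### S5. Proofs of Theorem 5 and Corollary 2

*Proof of Theorem 5.* Consider Algorithm 2 with any center $\beta^0$. The condition on $C$ says that $\varepsilon Ls/\kappa\le1/64$. We show that every $h\ge\frac83t(\widehat\beta)$ is admissible.

By (S.1) and (S.3),

$$
\Delta^\top H_w\Delta\le\tfrac h2(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).
$$

If $h=0$ or $s=0$, then $\Delta=0$ and admissibility is immediate. Otherwise $\Delta$ lies in the cone defining $\kappa$, so $\|\Delta\|_1\le4\sqrt s\|\Delta\|$. By (3.1),

$$
\Delta^\top H_w\Delta\ge\kappa\|\Delta\|^2-\varepsilon L\|\Delta\|_1^2\ge\tfrac34\kappa\|\Delta\|^2.
$$

Therefore $\|\Delta\|\le2h\sqrt s/\kappa$ and $\|\Delta\|_1\le8hs/\kappa$. It follows that

$$
t(\widetilde\beta(w,h))\le t(\widehat\beta)+\varepsilon L\|\Delta\|_1\le\tfrac38h+\tfrac18h=\tfrac12h,
$$

so $h$ is admissible.

The selected $h$ is thus at most $\frac83t(\widehat\beta)$. Lemma 2 and the inequality $A(\beta^0)\le A(\widehat\beta)+L\|\beta^0-\widehat\beta\|_1$ give

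$$
\|\widetilde\beta-\widehat\beta\|\le\frac{4\varepsilon\sqrt s}\kappa\big\{A(\widehat\beta)+2L\|\beta^0-\widehat\beta\|_1\big\}.
$$

Take $\beta^0=\widetilde\beta_0$ and apply the second bound in (3.2) with size $C_0$. ∎

*Proof of Corollary 2.* We may assume $W>0$. The vectors $u_ia_{n_i}$ are independent, have norm $W/M$, and have sum with mean $\sum_na_n$. Hence $E=\|\sum_iu_ia_{n_i}-\sum_na_n\|$ has expectation at most $W/\sqrt M$. Changing one draw changes $E$ by at most $2W/M$. By the bounded differences inequality, with probability at least $1-\delta$,

$$
E\le W\{1+\sqrt{2\log(1/\delta)}\}/\sqrt M\le2/C.
$$

Conditionally on the draws, Theorem 1 gives expected size at most $CW/2\le C$ and an additional coordinatewise error of at most $2\pi/C$. Thus (3.1) holds with $\varepsilon=2(\pi+1)/C$. The proofs of Theorems 2 and 5 use the weights only through (3.1) and nonnegativity, so they apply with this $\varepsilon$.

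Each $\|a_n\|$ is computable from $\|x_n\|$ and one residual. The draws take $O(N+M)$ operations by the alias method, and Algorithm 1 takes $O(Mm^2)$ in expectation. ∎

## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Drineas, P., Mahoney, M. W., Muthukrishnan, S. and Sarlós, T. (2011). Faster least squares approximation. *Numer. Math.* 117.

Gajjar, A., Kumar, S., Makkar, A., Musco, C. and Zhou, Y. (2026). Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801.

Karingula, S. R. and Lovett, S. (2026). An elementary proof of the Komlós conjecture. arXiv:2609.20979.

Karnin, Z. and Liberty, E. (2019). Discrepancy, coresets, and sketches in machine learning. *COLT*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liberty, E. (2013). Simple and deterministic matrix sketching. *KDD*.

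Liu, Y. P., Sah, A. and Sawhney, M. (2022). A Gaussian fixed point random walk. *ITCS*.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44.

Maalouf, A., Jubran, I. and Feldman, D. (2019). Fast and accurate least-mean-squares solvers. *NeurIPS*.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* 20.

Neal, R. M. (2003). Slice sampling. *Ann. Statist.* 31.

Pilanci, M. and Wainwright, M. J. (2015). Randomized sketches of convex programs with sharp guarantees. *IEEE Trans. Inform. Theory* 61.

Pilanci, M. and Wainwright, M. J. (2016). Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.* 17.

Reis, V. and Rothvoss, T. (2022). Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.

Rosenbaum, M. and Tsybakov, A. B. (2010). Sparse recovery under matrix uncertainty. *Ann. Statist.* 38.

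Smirnov, G. and Vershynin, R. (2026). Discrepancy and Fisher information. arXiv:2605.13107.

Wang, D., Wang, H. and Hu, Q. (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *J. Amer. Statist. Assoc.* 113.

Wang, J., Wang, H., Zhang, Q. and Zhang, H. H. (2026). Scale-invariant optimal sampling for rare-events data with sparse models. arXiv:2608.22597.

Yang, T., Zhang, L., Lin, Q. and Jin, R. (2015). Fast sparse least-squares regression with non-asymptotic guarantees. arXiv:1507.05185.

Yu, H., Dou, Z., Chen, Z. and Yan, X. (2023). Optimal subsampling for large scale Elastic-net regression. arXiv:2305.15177.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. Roy. Statist. Soc. B* 67.
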